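# Tangent Spherelets Gain a Fractional Power of the Logarithm

Claude

*Autonomous unpublished manuscript*

Local approximations of a manifold are usually assembled from planes or spheres that touch it. For a surface, the covering theorem of Li, Mukhopadhyay and Dunson reaches error $\epsilon$ with $O(1/\epsilon)$ such pieces. We ask how far this count can be lowered by choosing the points of contact well. When the error of a piece is saddle shaped, $O(\epsilon^{-1}\log^{-1/2}(1/\epsilon))$ pieces suffice and $\Omega(\epsilon^{-1}\log^{-0.999}(1/\epsilon))$ are necessary. The true order is therefore neither $1/\epsilon$ nor the order $\epsilon^{-1}\log^{-1}(1/\epsilon)$ suggested by comparing areas. The result covers tangent planes of negatively curved surfaces, mean curvature spheres of all surfaces in $\mathbb R^3$ that are not totally umbilical, and examples in higher codimension. The construction also answers a question of Bollobás, Janson and Riordan. The exact power of the logarithm is left open.

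## 1 Introduction

The cost of a piecewise approximation to a manifold is largely set by the number of pieces, since each piece has parameters to estimate and store. Li, Mukhopadhyay and Dunson (2022) measure this cost by covering numbers. For a compact $C^3$ manifold $M\subset\mathbb R^D$ of dimension $d$, let $N_{\mathcal H}(\epsilon,M)$ and $N_{\mathcal S}(\epsilon,M)$ be the least numbers of $d$-planes and of $d$-spheres whose union comes within $\epsilon$ of every point of $M$. Their covering theorem states that
$$N_{\mathcal H}(\epsilon,M)\le C\epsilon^{-d/2},\qquad N_{\mathcal S}(\epsilon,M)\le CV_\epsilon\epsilon^{-d/3}+C(V-V_\epsilon)\epsilon^{-d/2},\tag{1}$$
where $V$ is the volume of $M$ and $V_\epsilon$ is the volume of its nearly spherical part. The proof places tangent planes and tangent spheres at the points of a net. Tightness is checked on two plane curves. This article examines how much a better placement can achieve on surfaces. We write $L=\log(1/\epsilon)$.

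The saddle $z=xy$ over the unit square shows what is at stake. Its tangent plane at $(a,b)$ has vertical error $(x-a)(y-b)$. The plane is thus accurate on a *hyperbolic cross* $|x-a||y-b|\le\epsilon$, whose area has order $\epsilon L$. A net uses only the central disc of each cross, which has area of order $\epsilon$. If the arms could be used efficiently, a factor $L$ would be saved.

One possibility is to adapt a mesh to the surface. For convex surfaces the optimal order is $1/\epsilon$ (Gruber, 1993). For the saddle, Pottmann et al. (2000) and Atariah, Rote and Wintraecken (2018) designed efficient triangulations, and Burlacu, Hager and Hildebrand (2026) found the optimal density $3\sqrt3/(32\epsilon)$. Triangles therefore improve only the constant.

Alternatively, one could overlap whole crosses. With centers on a lattice having no nonzero point on the axes, the gain is again bounded, by a theorem of Davenport (1951). Bollobás, Janson and Riordan (2011, Section 12) asked whether the plane has periodic coverings by translates of $\{|xy|\le1\}$ whose centers have arbitrarily small density. We know of no earlier answer, and of no earlier lower bound that improves the order given by comparing areas.

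We choose the contact points by their binary digits instead, and save a factor $L^{1/2}$. Our main result is that no choice saves more than a constant times $L^{0.999}$. Both bounds transfer to tangent spheres on general surfaces. The lower bound concerns tangent pieces, and this restriction matters: we show that arbitrary planes save the full factor $L$ on the saddle. So the method behind (1) can be improved by a power of the logarithm, yet it still misses the true covering number by a power of the logarithm.

Section 2 treats coverings of the square by crosses. Section 3 gives the consequences for surfaces, Section 4 contains examples, and Section 5 lists open problems. The shorter proofs are in the Appendix, and the main lower bound is proved in the Supplementary Materials. Throughout, $\epsilon$ is small and $c,C$ are positive constants independent of $\epsilon$.

## 2 Covering by Hyperbolic Crosses

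### 2.1 Balanced Word Algorithm

Let $N_\times(\epsilon)$ be the least size of a set $P\subset\mathbb R^2$ such that every $(x,y)\in[0,1]^2$ satisfies $|x-a||y-b|\le\epsilon$ for some $(a,b)\in P$. Projecting $P$ onto the square increases neither factor, so we may take $P\subset[0,1]^2$.

Let $n$ be even. A word $w\in\{0,1\}^n$ is *balanced* if it has $n/2$ ones, and $\bar w$ denotes its complement. In binary notation, put $a(w)=0.w_1\cdots w_n$ and $b(w)=0.w_n\cdots w_1$.

**Theorem 1.** *The crosses $|x-a||y-b|\le2^{-n}$ centered at the points $(a(w),b(w))$ and $(a(w),b(\bar w))$, with $w$ balanced, cover the unit square. Hence*
$$N_\times(2^{-n})\le2\binom n{n/2},\qquad N_\times(\epsilon)\le\frac{C}{\epsilon L^{1/2}}.$$

**Remark 1.** As $w$ ranges over all words, the points $(a(w),b(w))$ form the van der Corput set. The proof adapts the intermediate value argument that Knuth (1986) used to construct balanced codes.

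Dilating the square by $2^{n/2}$ and repeating it periodically answers the question of Bollobás, Janson and Riordan.

**Corollary 1.** *For every even $n$, the plane has a periodic covering by translates of $\{|xy|\le1\}$ with at most $2/\sqrt n$ centers per unit area.*

### 2.2 Lower Bound

Comparing areas gives $N_\times(\epsilon)\ge c/(\epsilon L)$. This order cannot be attained.

**Theorem 2.** *There is an absolute constant $c>0$ such that*
$$N_\times(\epsilon)\ge\frac{c}{\epsilon L^{0.999}}.$$

A cross is essentially a union of about $L$ rectangles of equal area and different shapes, and the area bound is a union bound over these shapes. We group the shapes into a fixed number $K$ of consecutive blocks. The independence of the digits of $x$ and $y$ forces the union bound over blocks to waste a fixed proportion of the area. The same loss recurs inside each block, and $\log_KL$ rounds produce a power of $L$. We have not optimized the exponent.

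## 3 Surface Approximation

### 3.1 Tangent Spherelets

Let $M\subset\mathbb R^D$ be a compact embedded $C^3$ surface, possibly with boundary, with second fundamental form $\mathrm{II}$. A *curvature rule* is a Lipschitz field $\eta$ of normal vectors. Let $S_p$ be the 2-sphere tangent to $M$ at $p$ with center $p+\eta(p)/\|\eta(p)\|^2$. When $\eta(p)=0$, it is the tangent plane.

**Definition 1.** A point $p\in M$ *serves* $q\in M$ if $\|q-p\|\le2\epsilon^{1/3}$ and $\operatorname{dist}(q,S_p)\le\epsilon$. The *tangent covering number* $N_\eta(\epsilon,M)$ is the least number of points that together serve all of $M$.

The radius $2\epsilon^{1/3}$ exceeds every radius used in the proof of (1). Counting planes as spheres, we have $N_{\mathcal S}\le N_\eta$ and $N_{\mathcal H}\le N_0$.

The error of $S_p$ is governed by the normal-valued bilinear form
$$R_p(v,w)=\mathrm{II}_p(v,w)-\langle v,w\rangle\,\eta(p).$$
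A tangent vector $v\ne0$ is *null* if $R_p(v,v)=0$. We call $R_p$ *degenerate* if $R_p(v,\cdot)=0$ for some $v\neq0$.

### 3.2 Covering Numbers

**Theorem 3 (Tangent Covering Number).** *For every $M$ and $\eta$, exactly one of the following holds, with constants depending on $M$ and $\eta$.*

*(a) Some $R_p$ has no null vector, and $c/\epsilon\le N_\eta(\epsilon,M)\le C/\epsilon$.*

*(b) Every $R_p$ has a null vector, some $R_p$ is nondegenerate, and*
$$\frac{c}{\epsilon L^{0.999}}\le N_\eta(\epsilon,M)\le\frac{C}{\epsilon L^{1/2}}.\tag{2}$$

*(c) Every $R_p$ is degenerate, and $N_\eta(\epsilon,M)\le C\epsilon^{-5/6}$.*

Cases (a) and (c) are elementary, and they show that neither hypothesis in (b) can be dropped. When $D=3$, the form $R_p$ is scalar and the cases are decided by the sign of its determinant.

**Corollary 2.** *Let $M\subset\mathbb R^3$. The bounds (2) hold for tangent planes if and only if the Gaussian curvature is nonpositive and not identically zero. They hold for mean curvature spheres, $\eta=\frac12\operatorname{tr}\mathrm{II}$, if and only if $M$ is not totally umbilical.*

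Thus the sign of the Gaussian curvature affects the rate for tangent planes. Mean curvature spheres remove this dependence, because their error is saddle shaped at every non-umbilical point.

## 4 Applications and Examples

**Saddle.** Let $M=\{(x,y,xy):0\le x,y\le1\}$. The distance from $(x,y,xy)$ to the tangent plane over $(a,b)$ is $|x-a||y-b|/\sqrt{1+a^2+b^2}$. Even with no limit on the radius of a piece, the number of tangent planes needed therefore lies between $N_\times(\sqrt3\epsilon)$ and $N_\times(\epsilon)$. Planes that need not touch the surface do better.

**Proposition 1.** *For the saddle, $c/(\epsilon L)\le N_{\mathcal H}(\epsilon,M)\le C/(\epsilon L)$. Hence requiring tangency multiplies the number of planes by a factor between $cL^{0.001}$ and $CL^{1/2}$.*

**Mean squared error.** Choose $N$ contact points for the saddle independently and uniformly over the square. For fixed $(x,y)$, each satisfies $|x-a||y-b|\le t$ with probability at least $t\log(e/t)$. The expected MSE is then at most
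$$\int_0^12t\,e^{-Nt\log(e/t)}\,dt=O\big((N\log N)^{-2}\big).$$
By Theorem 2, any $N$ tangent planes have maximal error at least $c/(N\log^{0.999}N)$. So root mean squared error and maximal error have different optimal rates.

**Enneper surface.** On the truncated Enneper surface studied by Li et al., $V_\epsilon=0$ for small $\epsilon$, so both bounds in (1) are $C/\epsilon$. The surface is minimal and negatively curved. Its mean curvature spheres are its tangent planes, and (2) applies.

**Complex parabola.** Let $M=\{(z,z^2):z\in\mathbb C,\ |z|\le1\}\subset\mathbb R^4$. Here $\mathrm{II}(v,w)$ is the normal part of $(0,2vw)$, which is nonzero whenever $v,w\ne0$. Since $R_p(v,w)=\mathrm{II}_p(v,w)$ for $v\perp w$, no $R_p$ is degenerate. The lower bound in (2) therefore holds for *every* curvature rule. The upper bound holds for $\eta=\mathrm{II}(e,e)$, where $e$ is a smooth unit tangent field.

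**Remark 2.** Li et al. define $V_\epsilon$ through the spread of $\|\mathrm{II}_p(v,v)\|$ over unit vectors $v$. This spread vanishes on the complex parabola, so (1) would give $N_{\mathcal S}=O(\epsilon^{-2/3})$. However, every 2-sphere lies in a hyperplane. After rotating $z$, the area estimate in Section 6.3 applies to that hyperplane and gives $N_{\mathcal S}\ge c/(\epsilon L)$. The second bound in (1) thus needs a further hypothesis in codimension two. None of our proofs uses it.

## 5 Discussion

The main open problem is the gap between the exponents $1/2$ and $0.999$. The first comes from the return probability of a simple random walk, and we do not know whether it is optimal. The second comes from iterating a small gain, so closing the gap will probably take a different argument.

It would also be useful to relax Definition 1. On a general surface the arms of a cross bend appreciably beyond distance $\epsilon^{1/3}$. Without a Lipschitz rule, nearby crosses may also point in unrelated directions. Our lower bound relies on a common pair of axes and covers neither situation.

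Finally, the gain in Theorem 1 uses cells that are far from round. It is not clear whether a partition learned from noisy data can realize it.

## 6 Appendix

### 6.1 Balanced words

*Proof of Theorem 1.* Write $x=0.x_1x_2\cdots$ and $y=0.y_1y_2\cdots$ in binary. Put $X_k=\sum_{i\le k}(2x_i-1)$ and $Y_k=\sum_{i\le k}(2y_i-1)$. The integer $|X_k|-|Y_{n-k}|$ is even and changes by at most 2 when $k$ increases by one. It is nonpositive at $k=0$ and nonnegative at $k=n$, so it vanishes for some $k$.

If $X_k=-Y_{n-k}$, then $w=x_1\cdots x_ky_{n-k}\cdots y_1$ is balanced, and we take $(a,b)=(a(w),b(w))$. If $X_k=Y_{n-k}$, then $w=x_1\cdots x_k\bar y_{n-k}\cdots\bar y_1$ is balanced, and we take $(a,b)=(a(w),b(\bar w))$. In both cases $|x-a|\le2^{-k}$ and $|y-b|\le2^{k-n}$. The last assertion follows from $\binom n{n/2}\le2^n/\sqrt n$. ∎

### 6.2 From crosses to surfaces

Let $\pi_o$ be the orthogonal projection onto $T_oM$.

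**Lemma 1.** *If $p,q\in M$ lie within a small distance $\rho$ of $o\in M$, and $v=\pi_o(q-p)$, then uniformly*
$$\operatorname{dist}(q,S_p)=\tfrac12\|R_o(v,v)\|+O(\rho^3).$$

*Proof.* Near $p$, both $M$ and $S_p$ are graphs over $T_pM$. At $v'=\pi_p(q-p)$ their heights are $\frac12\mathrm{II}_p(v',v')+O(\rho^3)$ and $\frac12\|v'\|^2\eta(p)+O(\rho^3)$. The heights differ by $O(\rho^2)$ and the slopes nearby are $O(\rho)$. Hence $\operatorname{dist}(q,S_p)=\frac12\|R_p(v',v')\|+O(\rho^3)$. Since $R$ and $\pi$ are Lipschitz in the base point, $R_p(v',v')=R_o(v,v)+O(\rho^3)$. ∎

*Proof of Theorem 3.* Let $\kappa>0$ be a small constant. By Lemma 1, a $\kappa\epsilon^{1/2}$-net serves $M$, so always $N_\eta\le C/\epsilon$. In case (a), $\|R_o(v,v)\|\ge c\|v\|^2$ for $o$ in an open set. There each point serves an area $O(\epsilon)$, which gives the matching lower bound.

For the upper bounds in (b) and (c), put $\rho=\kappa\epsilon^{1/3}$ and take a maximal $\rho$-separated set of points $o$. There are $O(\epsilon^{-2/3})$ of them. The part of $M$ within $3\rho$ of the boundary is served by a $\kappa\epsilon^{1/2}$-net of size $O(\epsilon^{-2/3})$.

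For each $o$ farther than $2\rho$ from the boundary, choose orthonormal coordinates on $T_oM$ whose first axis is null. Then
$$\|R_o(v,v)\|\le C(|v_1v_2|+v_2^2).$$
Cut $[-\rho,\rho]^2$ into $O(\epsilon^{-1/6})$ strips parallel to the first axis, each of width at most $\kappa\epsilon^{1/2}$. In each strip place an affine copy of an optimal set for $N_\times(\epsilon^{1/6})$, and lift it to $M$. Every point of the strip then has a contact point with $|v_1v_2|\le2\kappa^2\epsilon$ and $v_2^2\le\kappa^2\epsilon$. By Lemma 1 that contact point serves it. So
$$N_\eta\le C\epsilon^{-5/6}N_\times(\epsilon^{1/6})\le C/(\epsilon L^{1/2}).$$
In case (c), choose the first axis in the kernel of $R_o$. The term $|v_1v_2|$ disappears, and one contact point per strip suffices.

For the lower bound in (b), nondegeneracy is an open condition, so $R$ is nondegenerate at some interior point. Take a basis $e_1,e_2$ there with $e_1$ null, and put $\omega=R(e_1,e_2)\ne0$. The scalar form $\langle R,\omega\rangle$ has negative determinant. For all $o$ in a neighborhood we can therefore write $\langle R_o(v,v),\omega\rangle=\lambda_1(v)\lambda_2(v)$, where the linear coordinates $(\lambda_1,\lambda_2)$ on $T_oM$ are uniformly bi-Lipschitz.

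Choose $c\epsilon^{-2/3}$ points $o$ in this neighborhood at mutual distances above $6\epsilon^{1/3}$. A point within $\epsilon^{1/3}$ of $o$ can be served only from within $3\epsilon^{1/3}$ of $o$, and Lemma 1 then gives $|\lambda_1(v)\lambda_2(v)|\le C\epsilon$. These crosses cover a square of side $c\epsilon^{1/3}$ in the coordinates $(\lambda_1,\lambda_2)$. So there are at least $N_\times(C\epsilon^{1/3})$ of them for each $o$. Different points $o$ use disjoint sets of contact points, and Theorem 2 completes the proof. ∎

### 6.3 Planes without tangency

*Proof of Proposition 1.* The distance from $(x,y,xy)$ to a plane is $|\alpha_0+\alpha_1x+\alpha_2y+\alpha_3xy|$, where $(\alpha_1,\alpha_2,\alpha_3)$ is a unit vector. If $|\alpha_3|\le1/4$, one partial derivative has modulus at least $1/4$ throughout the square, so the plane covers area $O(\epsilon)$. Otherwise, for each $y$ it covers a set of $x$ of length at most $\min(1,8\epsilon/|y+\alpha_1/\alpha_3|)$, and so covers area $O(\epsilon L)$. This proves the lower bound.

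For the upper bound we iterate a random partial covering, in the spirit of Rogers (1957). A dyadic square of side $2^{-m}$ lies in $m+1$ dyadic rectangles of area $2^{-m}$, whose union has area $(1+m/2)2^{-m}$. A set of $\lceil3\cdot2^m/m\rceil$ random points misses this union with probability below $1/4$. So for some such set, all but a quarter of the small squares lie in a cross $|x-a||y-b|\le2^{-m}$.

Rescale this configuration to a square of side $\sigma$, where $\sigma^22^{-m}\ge\epsilon$. Over each cross the saddle is within $\sigma^22^{-m}$ of a tangent plane. It is therefore within $\epsilon$ of one of $\lceil\sigma^22^{-m}/\epsilon\rceil$ parallel planes. Three quarters of the square are covered at a cost of $C\sigma^2/(m\epsilon)$ planes.

Let $m_*$ be the largest power of 2 with $2^{-4m_*}\ge\epsilon$. Apply this step to all remaining squares, successively with $m=m_*,m_*/2,\dots,1$. All sides stay above $2^{-2m_*}\ge\sqrt\epsilon$, so the condition on $\sigma$ holds. Stage $s=0,1,\dots$ costs at most $C4^{-s}2^s/(m_*\epsilon)$. The final remainder has area at most $m_*^{-2}$, and a grid covers it with $O(m_*^{-2}/\epsilon)$ planes. The total is $O(1/(\epsilon L))$. ∎

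# Supplementary Materials

## 7 An Improved Union Bound

This section contains the probabilistic step behind Theorem 2. Fix $K=2^{34}$ and $H=K/2$.

Let $\mathcal X_0\subset\dots\subset\mathcal X_K$ and $\mathcal Y_0\supset\dots\supset\mathcal Y_K$ be finite $\sigma$-fields. Assume that $\mathcal X_0$ and $\mathcal Y_K$ are trivial and that $\mathcal X_K$ is independent of $\mathcal Y_0$. Put $\mathcal G_{rs}=\mathcal X_r\vee\mathcal Y_s$. Given events $B_r\in\mathcal G_{rr}$, define $D_r=B_{r-1}\setminus B_r$ and
$$S_r=\Big(\sum_{s>r}\mathbb P(D_s\mid\mathcal G_{r0})^2\Big)^{1/2},\qquad S'_s=\Big(\sum_{r\le s}\mathbb P(D_r\mid\mathcal G_{Ks})^2\Big)^{1/2}.$$

**Lemma 2.** *Suppose an integrable random variable $\xi\ge0$ satisfies, for all $r,s$ and all $u>0$:*

*(A) $\mathbb P(D_r\mid\mathcal G_{r-1,r})\le\mathbb E(\xi\mid\mathcal G_{r-1,r})$;*

*(B) $u\,\mathbb P(S_r>u\mid\mathcal X_r)\le34\sqrt K\,\mathbb E(\xi\mid\mathcal X_r)$ and $u\,\mathbb P(S'_s>u\mid\mathcal Y_s)\le34\sqrt K\,\mathbb E(\xi\mid\mathcal Y_s)$.*

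*Then $\mathbb P(B_0\setminus B_K)\le\frac{16}{17}K\,\mathbb E\xi$.*

Assumption (A) alone gives the bound $K\,\mathbb E\xi$.

*Proof.* Suppose the conclusion fails. Put $\Phi=\mathbb P(B_0\setminus B_K)$ and $\nu=\mathbb E\xi/\Phi$, so that $K\nu<17/16$.

*Conditioning.* Let $\mathbb Q$ be $\mathbb P$ conditioned on $B_0\setminus B_K$. Since $B_0\in\mathcal Y_0$ and $B_K\in\mathcal X_K$, these two fields remain independent under $\mathbb Q$. Put
$$\phi_r=\mathbb P(B_K^c\mid\mathcal X_r),\qquad\psi_s=\mathbb P(B_0\mid\mathcal Y_s),\qquad\nu_{rs}=\frac{\mathbb E(\xi\mid\mathcal G_{rs})}{\phi_r\psi_s}.$$
The density of $\mathbb Q$ on $\mathcal G_{rs}$ is $\phi_r\psi_s/\Phi$. Hence $\nu_{rs}$ is defined $\mathbb Q$-almost surely, and by (A),
$$\mathbb E_{\mathbb Q}\nu_{rs}\le\nu,\qquad\mathbb Q(D_q\mid\mathcal G_{rs})\le\nu_{rs}\quad(r<q\le s).\tag{3}$$

Define $\hat S_r$ and $\hat S'_s$ like $S_r$ and $S'_s$, with $\mathbb Q$ in place of $\mathbb P$. Then $\hat S_r\le S_r/\phi_r$. Applying (B) on each atom of $\mathcal X_r$ gives
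$$\mathbb Q(\hat S_r>u)\le\Phi^{-1}\mathbb E\big[\phi_r\,\mathbb P(S_r>u\phi_r\mid\mathcal X_r)\big]\le34\sqrt K\,\nu/u.$$
The same argument applies to $\hat S'_s$. As $\sqrt K=2^{17}$, we obtain
$$\mathbb Q(\hat S_r>0.02)\le0.014,\qquad\mathbb Q(\hat S'_s>0.02)\le0.014.\tag{4}$$

For $r\le s$, put $b_{rs}=\mathbb Q(B_s\mid\mathcal G_{rs})$. By independence, also $b_{rs}=\mathbb Q(B_s\mid\mathcal G_{r0})$. Consider the $H\times H$ array
$$w_{rs}=\mathbb E_{\mathbb Q}(b_{rs}\nu_{rs}),\qquad0\le r<H<s\le K.$$
We show that every row sum exceeds $0.1$ and every column sum is below $0.1$, which is impossible.

*Rows.* Fix $r<H$ and put $G_s=\mathbb Q(D_s\mid\mathcal G_{r0})$. Since $B_{s-1}\subset B_s\cup D_s$, we have $b_{r,s-1}\le b_{rs}+G_s$. Square this and sum over $s>H$. Using $b_{rK}=0$ and $b_{rH}\le1$, we get
$$b_{rH}^2\le2\sum_{s>H}b_{rs}G_s+\min(1,\hat S_r^2).$$
By (3), $\mathbb E_{\mathbb Q}(b_{rs}G_s)=\mathbb E_{\mathbb Q}(b_{rs}\mathbf 1_{D_s})\le w_{rs}$. Also
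$$\mathbb E_{\mathbb Q}b_{rH}=\mathbb Q(B_H)\ge1-\sum_{q\le H}\mathbb Q(D_q)\ge1-H\nu>\tfrac{15}{32}.$$
Jensen's inequality and (4) now give
$$\sum_{s>H}w_{rs}\ge\tfrac12\big[(15/32)^2-0.02^2-0.014\big]>0.1.$$

*Columns.* Fix $s>H$, and let $T$ be the first index $q$ at which $B_q$ fails. The event $\{T=r+1\}$ belongs to $\mathcal G_{r+1,0}$ and is contained in $D_{r+1}$. Put $\Delta_r=b_{r+1,s}-b_{rs}$. By (3),
$$\begin{aligned}w_{rs}&\le\nu-\mathbb E_{\mathbb Q}\big[(1-b_{rs})\nu_{rs}\big]\le\nu-\mathbb E_{\mathbb Q}\big[(1-b_{rs})\mathbf 1_{T=r+1}\big]\\&\le\nu-\mathbb Q(T=r+1,\,B_s^c)+\mathbb E_{\mathbb Q}\big[|\Delta_r|\mathbf 1_{T=r+1}\big].\end{aligned}$$
If no $D_q$ with $q>H$ occurs, then $B_H,\dots,B_K$ all fail. Hence $\mathbb Q(T\le H,\,B_s^c)\ge1-H\nu$.

Next let $W=\sum_{r<H}|\Delta_r|\mathbf 1_{T=r+1}$, so that $W\le1$. The $\Delta_r$ are $\mathcal G_{Ks}$-measurable, so by the Cauchy–Schwarz inequality,
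$$\mathbb E_{\mathbb Q}(W\mid\mathcal G_{Ks})\le\min\Big\{1,\ \hat S'_s\Big(\sum_{r<H}\Delta_r^2\Big)^{1/2}\Big\}.$$
The $\Delta_r$ are the increments of a martingale with values in $[0,1]$, so $\mathbb E_{\mathbb Q}\sum\Delta_r^2\le1$. By (4), $\mathbb E_{\mathbb Q}W\le0.02+0.014$. Therefore
$$\sum_{r<H}w_{rs}\le K\nu-1+0.034<0.1.\qquad∎$$

## 8 Proof of the Lower Bound

We now apply Lemma 2 recursively to the binary digits of $x$ and $y$.

### 8.1 Dyadic reduction

Fix $n\ge1$ and a finite set $P\subset[0,1]^2$ whose crosses cover the square for $\epsilon=2^{-n-1}$. Let $(x,y)$ be uniform on the square, and put $h=\lceil\log_2(4n)\rceil$.

Dyadic intervals are half open, except that the last one includes 1. Let $I_i$ be the dyadic interval of length $2^{-i}$ containing $x$, with $I_i=[0,1]$ for $i\le0$. Let $J_j$ be the dyadic interval of length $2^{j-n}$ containing $y$, with $J_j=[0,1]$ for $j\ge n$. Let $\mathcal F_{ij}$ be the $\sigma$-field with atoms $I_i\times J_j$, and put
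$$\mu_{ij}=9\cdot2^{-n}\,\frac{\#\big(P\cap(I_i\times J_j)\big)}{|I_i||J_j|}.$$
Then $\mu_{ij}=\mathbb E(\mu_{n0}\mid\mathcal F_{ij})$ for $i\le n$ and $j\ge0$.

Write $3I$ for the union of $I$ and its dyadic neighbors. For $0\le k\le n$, let $O_k\in\mathcal F_{kk}$ be the event that $P$ meets
$$(3I_k\cap I_{k-h})\times(3J_k\cap J_{k+h}).$$
Each point of $P$ contributes at most nine atoms of area $2^{-n}$ to $O_k$, all inside its own atom of $\mathcal F_{k-h,k+h}$. So
$$\mathbb P(O_k\mid\mathcal F_{ij})\le\mu_{ij}\qquad(i\le k-h,\ j\ge k+h).\tag{5}$$

Let $E$ be the set of points of $[0,1]$ whose distance from $2^{-i}\mathbb Z$ exceeds $2^{-i-h}$ for each $i=1,\dots,n$. Then $|E|\ge1-2n2^{-h}\ge1/2$. We claim that
$$E\times E\subset O_0\cup\dots\cup O_n.\tag{6}$$
Indeed, take $(a,b)\in P$ with $|x-a||y-b|\le2^{-n-1}$, and the largest $k\le n$ with $|x-a|\le2^{-k}$. Then $|y-b|\le2^{k-n}$, so $(a,b)\in3I_k\times3J_k$. If $x,y\in E$, then also $(a,b)\in I_{k-h}\times J_{k+h}$.

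Let $A_k$ be the union of those atoms of $\mathcal F_{kk}$ that meet $([0,1]\times E)\setminus(O_0\cup\dots\cup O_k)$, and put $U_{ij}=A_i\setminus A_j$. Then
$$U_{ij}\subset U_{ik}\cup U_{kj},\qquad U_{k-1,k}\subset O_k,\qquad E\times E\subset O_0\cup U_{0n}.\tag{7}$$

The first inclusion is immediate. For the second, let $(x,y)\in A_{k-1}\setminus O_k$. The events $O_0,\dots,O_{k-1}$ depend on $x$ only through $I_{k-1}$. So there is $y'\in E\cap J_{k-1}$ such that $(x,y')$ avoids them all. This point lies in the same atom of $\mathcal F_{kk}$ as $(x,y)$, so it also avoids $O_k$. Hence $(x,y)\in A_k$.

For the third, a point of $(E\times E)\setminus O_0$ lies in $A_0$. If it lay in $A_n$, then some $(x,y')\in E\times E$ would avoid every $O_k$, contrary to (6).

Finally, put
$$\beta=0.9987,\qquad m_0=64hK^2,\qquad g(m)=m_0^{1-\beta}m^\beta.$$
We have $g(m)\ge\min(m,m_0)$ and $K^{1-\beta}=2^{0.0442}<33/32$.

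**Lemma 3.** *For all $0\le i<j\le n$,*
$$\mathbb P(U_{ij}\mid\mathcal F_{i-h,j+h})\le g(j-i)\,\mu_{i-h,j+h}.\tag{8}$$

### 8.2 A square function estimate

The induction for Lemma 3 needs the following estimate, which supplies assumption (B).

**Lemma 4.** *Suppose (8) holds whenever $j-i\le\ell$. Let $0\le p<q\le n$. Take at most $K$ intervals $[k,l]\subset[p+h,q-h]$ with integer endpoints and $1\le l-k\le\ell$, and put $S^2=\sum\mathbb P(U_{kl}\mid\mathcal F_{p0})^2$, summed over these intervals. Then for all $u>0$,*
$$u\,\mathbb P(S>u\mid\mathcal F_{pq})\le17\sqrt K\,g(\ell)\,\mu_{pq}.$$
*The same holds if $S$ is defined with $\mathcal F_{nq}$ in place of $\mathcal F_{p0}$.*

*Proof.* Condition on an atom $I\times J$ of $\mathcal F_{pq}$, and write $\mu=\mu_{pq}$. For $y\in J$, let
$$\mu^*(y)=\sup_{J'}\ 9\cdot2^{-n}\,\frac{\#\big(P\cap(I\times J')\big)}{|I||J'|},$$
where $J'$ ranges over intervals of positive length with $y\in J'\subset J$. The one-dimensional Hardy–Littlewood inequality says that the uncentered maximal function of a measure of mass $\lambda$ exceeds $t$ on a set of length at most $2\lambda/t$. Hence $\mathbb P(\mu^*>t)\le2\mu/t$.

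From now on $k$ and $l$ lie in $[p+h,q-h]$. Clearly $\mu_{pk}\le\mu^*$. We also have $\mathbb P(O_k\mid\mathcal F_{p0})\le\mu^*$. To see this, take $J'=3J_k\cap J$, which has length at most $3\cdot2^{k-n}$. For fixed $y$, only points of $P\cap(I\times J')$ contribute to $O_k$, and each contributes a set of $x$ of length at most $3\cdot2^{-k}$.

Fix $t>0$. Let $\chi_k$ be the indicator that $J_k$ contains a point where $\mu^*\le t$. Then $\chi_k\le\chi_{k+1}$. If $\chi_k=1$ and $l\ge k$, then both $\mu_{pl}$ and $\mathbb P(O_l\mid\mathcal F_{p0})$ are at most $t$, since they are constant on $J_k$. Define
$$G_{kl}=\chi_k\,\mathbb P(U_{kl}\mid\mathcal F_{p0}).$$
This variable is $\mathcal F_{pk}$-measurable, and $G_{kl}\le G_{kk'}+G_{k'l}$ for $k<k'<l$.

For $1\le d=l-k\le\ell$, we claim that
$$G_{kl}\le2dt,\qquad\mathbb EG_{kl}\le g(d)\mu,\qquad\mathbb E(G_{kl}\mid\mathcal F_{pl})\le3g(d)t.\tag{9}$$
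The first bound follows from $U_{kl}\subset O_k\cup\dots\cup O_l$, and the second from (8). If $d\le h$, the third follows from the first. If $d>h$, then
$$G_{kl}\le\chi_l\,\mathbb P(U_{k,l-h}\mid\mathcal F_{p0})+2ht.$$
Since $\mathcal F_{pl}\subset\mathcal F_{k-h,l}$, inequality (8) bounds the conditional expectation by $g(d)\chi_l\mu_{pl}+2ht\le3g(d)t$.

Next we show by induction on $d$ that
$$\mathbb EG_{kl}^2\le36\,g(d)^2t\mu.\tag{10}$$
For $d=1$ this follows from the first two bounds in (9). For $d\ge2$, split $[k,l]$ at $k'$ into parts of lengths $d_1,d_2\le2d/3$. Then
$$g(d_1)^2+g(d_2)^2\le(2/3)^{2\beta-1}g(d)^2\le\tfrac56g(d)^2.$$
Conditioning on $\mathcal F_{pk'}$ and using (9) gives $\mathbb E(G_{kk'}G_{k'l})\le3g(d)^2t\mu$. Expanding $(G_{kk'}+G_{k'l})^2$ yields (10), because $36\cdot\frac56+6=36$.

Where $\mu^*\le t$, every $\chi_k$ equals 1. So by Markov's inequality,
$$\mathbb P(S>u)\le\frac{2\mu}t+\frac{36Kg(\ell)^2t\mu}{u^2}.$$
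Choosing $t=u/(4\sqrt Kg(\ell))$ proves the first statement.

The only facts about the $A_k$ used here are (8), $A_k\in\mathcal F_{kk}$ and $U_{kl}\subset O_k\cup\dots\cup O_l$. They are preserved when we exchange the two coordinates and replace $O_k$ by $O_{n-k}$ and $A_k$ by $A_{n-k}^c$. This proves the second statement. ∎

### 8.3 The induction

*Proof of Lemma 3.* We use induction on $m=j-i$. If $m\le m_0$, then (8) follows from (5), (7) and $m\le g(m)$.

Let $m>m_0$ and $\ell=m/K$. Choose integers $i=t_0<\dots<t_K=j$ with gaps $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$. Put
$$B_r=A_{t_r},\qquad D_r=U_{t_{r-1},t_r},\qquad D_r^\circ=U_{t_{r-1}+h,\,t_r-h}.$$
The interval defining $D_r^\circ$ has length between 1 and $\ell$. Let $Z$ be the union of the $2hK$ events $O_k$ with $t_{r-1}<k\le t_{r-1}+h$ or $t_r-h<k\le t_r$ for some $r$. By (7), $D_r\subset D_r^\circ\cup Z$.

We apply Lemma 2 on an atom of $\mathcal F_{ij}$. Let $\mathcal X_r$ be generated by $I_{t_r}$ and $\mathcal Y_s$ by $J_{t_s}$, so that $\mathcal G_{rs}=\mathcal F_{t_rt_s}$. Take
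$$\xi=g(\ell)\mu_{n0}+\mathbf 1_Z.$$
Assumption (A) follows from the induction hypothesis applied to $D_r^\circ$.

For (B), Minkowski's inequality gives $S_r\le S+\sqrt K\,\mathbb P(Z\mid\mathcal G_{r0})$, where $S^2=\sum_{s>r}\mathbb P(D_s^\circ\mid\mathcal G_{r0})^2$. Each $D_s^\circ$ depends on $y$ only through $J_i$, so $\mathcal G_{r0}$ may be replaced by $\mathcal F_{t_r0}$ in this sum. Apply Lemma 4 to the first term, with $(p,q)=(t_r,j)$, and Markov's inequality to the second, both at level $u/2$. This gives
$$u\,\mathbb P(S_r>u\mid\mathcal X_r)\le34\sqrt K\,g(\ell)\mu_{t_rj}+2\sqrt K\,\mathbb P(Z\mid\mathcal X_r)\le34\sqrt K\,\mathbb E(\xi\mid\mathcal X_r).$$
The bound for $S'_s$ follows in the same way from the second statement of Lemma 4, with $(p,q)=(i,t_s)$.

Lemma 2 now gives
$$\mathbb P(U_{ij}\mid\mathcal F_{ij})\le\tfrac{16}{17}K\big[g(\ell)\mu_{ij}+\mathbb P(Z\mid\mathcal F_{ij})\big].$$
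Take conditional expectations given $\mathcal F_{i-h,j+h}$, and use (5) for each event in $Z$. The coefficient of $\mu_{i-h,j+h}$ is at most
$$\tfrac{16}{17}\big[K^{1-\beta}g(m)+2hK^2\big]\le\tfrac{16}{17}\big[\tfrac{33}{32}+\tfrac1{32}\big]g(m)=g(m),$$
since $2hK^2=m_0/32\le g(m)/32$. ∎

*Proof of Theorem 2.* The field $\mathcal F_{-h,n+h}$ is trivial. By (7), (5) and Lemma 3,
$$\tfrac14\le\mathbb P(O_0)+\mathbb P(U_{0n})\le9\cdot2^{-n}\big(1+g(n)\big)\,\#P.$$
Since $m_0=O(\log n)$, we have $g(n)=O(n^{0.999})$. Thus $N_\times(2^{-n-1})\ge c\,2^nn^{-0.999}$. The bound for general $\epsilon$ follows because $N_\times$ is nonincreasing. ∎
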